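# From Forecasts to Cache Hits: The Regret against Hindsight Is at Most the Poisson Deviance

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how forecast quality translates into cache performance when the benchmark is the best policy with hindsight. We consider an on-demand cache that holds equal-sized contents and may decline to store a requested one. The trace and the forecasts are arbitrary, but do not depend on the cache's random choices. Each request carries a forecast of the probability that a benchmark schedule discards the content before its next use. We give a polynomial-time randomized policy whose expected miss cost is at most the cost of the benchmark plus the cost-weighted Poisson deviance of the forecasts, and hence plus their log loss. This holds for every cache size, all miss costs and all benchmarks simultaneously, with both coefficients equal to one and no additive term. Among per-request losses valid for all cache sizes, this loss cannot be improved. For unit costs and Belady's benchmark, the same bound is attained in logarithmic time per request, and the forecasts can be learned online. With $K$ requests, capacity $s\le K$ and $d\ge3$ context features, the regret against Belady exceeds the deviance of the best bounded Lipschitz score by $O(K^{1-1/d}s^{1/d})$.**

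## I. Introduction

A learning cache forecasts the future of each content from the context of its request, and then turns the forecasts into replacement decisions. Li, Xu, van der Schaar and Li [1] built Trend-Caching on this principle. Their aim was a hit rate that approaches the optimum with hindsight, with no traffic model, no training phase and logarithmic work per request.

Their analysis compares with a policy that stores the most popular contents of each period, and it assumes that requests within a period are randomly ordered. The actual optimum with hindsight, Belady's schedule [2], is a stronger benchmark. In their multi-node experiment it stays more than eleven percentage points ahead of Trend-Caching at every node. Better popularity estimates alone cannot close such a gap, since a gap remains even for uniformly random requests, whose popularity is known exactly.

We therefore ask what a cache should forecast, and exactly what forecast errors cost. The difficulty is that errors propagate. Keeping one useless content forces a useful one out, whose return forces out another, and so on.

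Let $y_k=1$ if a benchmark schedule discards the content of request $k$ before its next request, and $y_k=0$ otherwise. Let $q_k$ be a forecast of $y_k$. For unit costs, our main result reads

$$\mathbb E[\text{misses}]\le \text{misses of the benchmark}+\sum_k D(y_k,q_k),\qquad D(y,q)=q-y+y\ln\frac1q. \tag{1}$$

We call $D$ the Poisson deviance, omitting the customary factor two. It is at most the log loss. One nat of forecast loss thus costs at most one miss, whatever the cache size.

Our contributions, all for equal-sized contents and traces that do not react to the cache's random choices, are as follows.

- We propose Perturbed-Hindsight Caching (PH-Caching), which achieves (1) against every schedule. It also allows arbitrary miss costs and upward revision of forecasts (Theorem 1). With revisions the reduction is complete: optimizing the forecaster recovers the optimal online cost for every traffic distribution (Corollary 1).
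- For unit costs, unrevised forecasts and Belady's benchmark, we achieve (1) in $O(\log K)$ time per request (Theorem 2).
- We prove that no smaller per-request loss is valid for all cache sizes (Theorem 3).
- For unit costs, we learn the forecasts online, although Belady's decisions are revealed with unbounded delay. With finitely many contexts, this identifies the worst-case gap to Belady for large caches and long traces (Theorems 3 and 4). For Lipschitz scores, we obtain a sublinear learning term with no statistical assumption (Theorem 5).

Section II reviews related work. Sections III and IV describe the system and the model. Section V presents the algorithms, Section VI analyzes them, and Section VII treats learning. Section VIII concludes.

## II. Related Work

Hawkeye [3] and Glider [4] train classifiers on Belady's keep-or-discard decisions. They are evaluated empirically, and inequality (1) supplies a guarantee for this kind of training.

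Learning-augmented paging was initiated in [5] and developed in [6], [7], and recently in [8], [9]. It mostly bounds competitive ratios under predictions of the next request time. Additive guarantees with several predictors appear in [10], [11]. The closest prediction model is that of Antoniadis et al. [12], in which one bit predicts Belady's decision. They prove the bound $\mathrm{OPT}+2H_s\eta_0+\eta_1$, up to an additive constant. Here $H_s$ is the harmonic number, and $\eta_0$ and $\eta_1$ count wrong "keep" and wrong "discard" predictions. These works require every requested content to be admitted, whereas we follow [1] in allowing bypass.

**TABLE I. Guarantees for caching with forecasts.** Here $\mu$ counts the errors of the best of $N$ predictors.

| Work | Forecast | Benchmark | Excess misses |
|---|---|---|---|
| [1] | Popularity | Most popular per period | Vanishing rate, under its traffic assumptions |
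| [10] | $N$ next-arrival predictors | Belady | $O(\mu+s+\sqrt{sK\log N})$ |
| [11] | $N$ candidate traces | Belady | $O(\mu+s\log N)$ |
| [12] | One bit | Any fixed schedule | $2H_s\eta_0+\eta_1$ |
| This paper | One probability | Every schedule, any miss costs | Poisson deviance |

If contents could be cached fractionally, (1) would follow from the entropic potential arguments of [13], [14]. The posterior-matching method of [15] is also close in spirit. The standard ways of rounding a fractional cache lose a constant factor [13], [16], which makes the regret linear. Theorem 1 avoids rounding altogether.

Our tools have known origins. Exponential perturbations come from Follow the Perturbed Leader [17]. Offline caching as a flow problem is due to [18], and Lemma 1 is an instance of substitution between network arcs [19]. The new step is to perturb only the decisions that are still pending, and to remove each perturbation when the content returns.

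The fast variant is essentially OnlineMin [20], which rests on the structure of optimal configurations in [21], with priorities shifted by the forecasts. Predictions are also added to this family of algorithms in [8]; what is new here is the bound. The lower bound uses the classical uniform-request instance [22]. The learner combines gradient descent [23], chaining [24] and imputation of delayed feedback [25].

## III. System Overview

A node has a *Forecaster*, which sees requests and contexts, and a *Planner*, which controls the cache. Each request triggers three procedures.

- **Update.** The request is served, and the previous request for the same content is marked as resolved.
- **Query.** The Forecaster issues a discard probability, and the Planner chooses what to store.
- **Learn.** The node computes whether Belady's schedule would have had a hit, and passes this label to the Forecaster.

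The Forecaster never sees the Planner's random choices. Its contexts may be any functions of the past trace, including the window counts of [1].

## IV. System Model

Request $k\in\{1,\dots,K\}$ asks for content $c(k)$ and has context $x(k)$. The cache starts empty and has capacity $s\ge1$. Request $t$ is a hit if $c(t)\in S_{t-1}$. After serving it, at *step* $t$, the policy chooses

$$S_t\subseteq S_{t-1}\cup\{c(t)\},\qquad |S_t|\le s.$$

A *schedule* is any such sequence of sets, possibly chosen with hindsight. Each content has a positive miss cost, and $\kappa_k$ denotes that of $c(k)$. The optimal cost is $\mathrm{OPT}$.

Let $n(k)$ be the next request for $c(k)$, with $n(k)=K+1$ if there is none. Request $k$ opens a *lease*. The lease is open at steps $k,\dots,n(k)-1$, and it *closes* at request $n(k)$ if $n(k)\le K$.

For a schedule $\sigma$, put $y_k=0$ if lease $k$ closes with a hit, and $y_k=1$ otherwise. If $y_k=1$, let $e_k$ be the first step $t\ge k$ with $c(k)\notin S_t$, or $K$ if there is none. Charging the first miss of each content to its last lease gives

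$$\mathrm{cost}(\sigma)=\sum_k\kappa_ky_k.$$

At each step $t$, every open lease $k$ has a forecast $q_k(t)\in(0,1]$, nondecreasing in $t$. Write $w_k(t)=\ln(1/q_k(t))$, and let $\bar q_k$ be the last forecast for lease $k$. Define

$$L(q,\sigma)=\sum_k\kappa_k\bar q_k+\sum_{k:\,y_k=1}\kappa_k\,w_k(e_k). \tag{2}$$

If forecasts are never revised, then $L(q,\sigma)=\mathrm{cost}(\sigma)+\sum_k\kappa_kD(y_k,q_k)$.

The trace and forecasts are fixed independently of the policy's randomness. They are otherwise arbitrary.

For unit costs, *Belady's labels* $y^*$ are defined greedily, as in [3]. Say that lease $k$ covers steps $k,\dots,n(k)-1$. When a lease closes, keep it ($y_k^*=0$) if it and the previously kept leases cover each step at most $s$ times. All other leases have $y^*_k=1$. Then $\sum_ky_k^*=\mathrm{OPT}$; Appendix C recalls the proof.

## V. PH-Caching Algorithm

### A. Algorithm Overview

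When lease $k$ opens, draw an independent exponential variable $Z_k$ of mean one. The algorithm maintains a hypothetical solution for the entire past, called a *plan*.

A plan either *holds* lease $k$ or lets it *exit* at a step $e$ at which it was open. A held lease occupies the cache at all steps at which it is open. An exiting lease occupies steps $k,\dots,e-1$. The plan is feasible if at most $s$ leases occupy each step so far. Holding is free, and exiting at $e$ has price

$$\begin{cases}\kappa_k\,(w_k(e)-Z_k)&\text{while lease $k$ has not closed},\\ \kappa_k\,w_k(e)&\text{after it has closed}.\end{cases} \tag{3}$$

Step $t$ consists of the following operations.

1. **Close.** If a lease closes at request $t$, remove its perturbation as in (3).
2. **Revise.** For each lease that is still open, one at a time, add the option of exiting at step $t$.
3. **Open.** Add lease $t$, with the option of exiting at once, and impose the capacity constraint of step $t$.

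After every operation, the algorithm updates to a cheapest feasible plan. The real cache consists of the contents whose open leases are held.

### B. Maintaining the Plan

A new plan may rewrite past decisions, but a real cache cannot recover an evicted content. The next lemma, proved in Appendix A, shows that it never needs to.

**Lemma 1.** *A cheapest plan can be maintained in polynomial time so that no open lease ever changes from exiting to held. Hence PH-Caching is a valid on-demand policy.*

### C. A Logarithmic-Time Variant

Suppose costs are one, and request $k$ carries a fixed real *score* $a_k$. A forecast $q_k$ corresponds to $a_k=\ln(1/q_k)$. Give lease $k$ the priority $\pi_k=a_k-Z_k$.

Let $r_j$ be $s$ minus the number of closed leases with $y^*=0$ that cover step $j$. A set $I$ of open leases is *admissible* if

$$|\{k\in I:k\le j\}|\le r_j\quad\text{for every step $j$ so far}. \tag{4}$$

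Fast PH-Caching stores an admissible set $B$ and processes request $t$ as follows.

1. If a lease $p$ closes, compute $y^*_p$, update $r$, and remove $p$ from $B$ if present.
2. If (4) now fails for $B$, take the smallest violated $j$. Evict the lease of lowest priority among those $k\in B$ with $k\le j$.
3. Insert lease $t$. If $|B|>s$, evict the lease of lowest priority.

## VI. Performance Analysis

### A. Upper Bound on the Miss Cost

Let $F$ be the price of the current cheapest plan, initially zero. We show that misses are paid for by increases of $F$, and that $F$ decreases only a little. Both propositions are proved in Appendix B.

**Proposition 1.** *Let $\Delta_p$ be the increase of $F$ when lease $p$ closes. Then $\kappa_p\Pr[\text{request } n(p)\text{ misses}]\le\mathbb E\Delta_p$.*

**Proposition 2.** *The Open and Revise operations of lease $k$ together lower $F$ by at most $\kappa_k\,(Z_k-\ln(1/\bar q_k))^+$.*

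**Theorem 1.** *For every capacity, trace, choice of miss costs and sequence of forecasts as in Section IV, PH-Caching satisfies*

$$\mathbb E[\mathrm{cost}]\le\min_\sigma L(q,\sigma).$$

*Proof.* Let $U$ be the set of leases that never close, and fix a schedule $\sigma$. Its hits and exit steps define a feasible plan at the end of the trace. Every lease in $U$ has $y_k=1$ and is still perturbed, so

$$\mathbb EF_{\rm end}\le\sum_{y_k=1}\kappa_kw_k(e_k)-\sum_{k\in U}\kappa_k .$$

Since $\mathbb E(Z_k-\ln(1/\bar q_k))^+=\bar q_k$, Proposition 2 gives

$$\mathbb EF_{\rm end}\ge\sum_{p\notin U}\mathbb E\Delta_p-\sum_k\kappa_k\bar q_k .$$

By Proposition 1, the expected cost is at most $\sum_{p\notin U}\mathbb E\Delta_p+\sum_{k\in U}\kappa_k$. Combining the three inequalities proves the claim. ∎

Nothing is lost by restricting cache design to the design of forecasters.

**Corollary 1.** *Fix $K$, bounded miss costs and any distribution of traces with contexts. The infimum of the expected cost over online policies equals the infimum of $\mathbb E\min_\sigma L(q,\sigma)$ over forecasters that use only the trace seen so far.*

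*Proof.* Theorem 1 gives one inequality. For the other, it suffices to consider a deterministic policy that empties its cache at step $K$. Forecast $\delta$ for a lease until this policy evicts it, and $1$ from that step on. With $\sigma$ the policy's own schedule, $L(q,\sigma)\le\mathrm{cost}(\sigma)+\delta\sum_k\kappa_k$. Let $\delta\to0$. ∎

### B. Performance and Complexity of the Fast Variant

For a standard exponential variable $Z$, define

$$\psi(a)=\mathbb E(Z-a)^+=\begin{cases}e^{-a},&a\ge0,\\1-a,&a<0,\end{cases}\qquad \ell(a,y)=\psi(a)+ya .$$

For $a\ge0$ we have $\ell(a,y)=y+D(y,e^{-a})$. The function $\ell$ is convex in $a$, with derivative $y-\min(1,e^{-a})\in[-1,1]$.

**Theorem 2.** *For unit costs and any scores fixed independently of the $Z_k$, Fast PH-Caching satisfies*

$$\mathbb E[\text{misses}]\le\sum_k\ell(a_k,y_k^*).$$

*It uses $O(\log K)$ operations per request and $O(K)$ memory.*

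The proof is in Appendix C. Adding a constant to all scores does not change the policy, so the bound also holds with the best such constant in hindsight.

### C. Optimality of the Loss

Let $\Phi(m)=m+m\ln(1/m)$, with $\Phi(0)=0$. This is the minimum over $q$ of $q+m\ln(1/q)$.

**Theorem 3.** *Assume unit costs.*

*(a) Fix $\varepsilon>0$ and finitely many contexts $x$, with shares $p_x>0$ summing to one and rates $m_x\in(0,1)$. For all large $s$, and all $K$ large enough given $s$, there is a distribution of traces with these shares, up to rounding, such that:*

- *the expected mean of $y^*$ in context $x$ is at most $m_x+\varepsilon$;*
- *every online policy has expected miss ratio at least $\sum_xp_x\Phi(m_x)-\varepsilon$.*

*(b) Suppose that constants $A_0,A_1$ have the following property. For every $s$, some online policy guarantees $\mathbb E[\text{misses}]\le\sum_kA_{y_k^*}+o(K)$ on all traces. Then, for some $q\in(0,1]$,*

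$$A_0\ge q\quad\text{and}\quad A_1\ge q+\ln(1/q).$$

The proof is in Appendix D. To interpret (b), take any kind of forecast and any per-request loss of the forecast and the label that bounds the misses for all cache sizes. Issuing the same forecast at every request shows that its two loss values dominate those in (1) for some $q$.

## VII. Learning from Contexts

In this section costs are one, $K\ge s$, and the cache runs Fast PH-Caching.

The label $y_k^*$ may remain unknown for arbitrarily long. We therefore *treat every open lease as if its label were 1*, and correct it when the lease closes. All wrongly imputed leases at step $t$ are kept by Belady and cover step $t$. Hence **at most $s$ imputed labels are wrong at any step**.

### A. Finitely Many Contexts

Let $q_k$ be the mean imputed label among the requests $j\le k$ with $x(j)=x(k)$. It is positive because it includes request $k$.

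**Theorem 4.** *Suppose there are $N$ contexts, and context $x$ occurs $K_x$ times with mean Belady label $m_x$. On every trace,*

$$\mathbb E[\text{misses}]\le\mathrm{OPT}+\sum_xK_x\,m_x\ln\frac1{m_x}+Ns\Big(1+\ln\frac Ks\Big).$$

The proof is in Appendix E. Together with Theorem 3(a), it shows that the worst-case hit-rate gap to Belady, for large caches and long traces, is exactly

$$\sum_xp_x\,m_x\ln\frac1{m_x}.$$

Thus the goal of [1] can be guaranteed in this regime precisely when the context determines Belady's decision.

Taking the context to be the predicted bit of [12] bounds the middle term of Theorem 4 by

$$\eta_0\ln(K/\eta_0)+\mathrm{OPT}\,\ln(1+\eta_1/\mathrm{OPT}).$$

This depends only logarithmically on $\eta_1$, an improvement asked for in [12]. However, it holds in the bypass model, has $\ln(K/\eta_0)$ in place of $2H_s$, and comes with the additive term of Theorem 4.

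### B. Continuous Contexts

Let $x(k)\in[0,1]^d$. As in [1], we use dyadic hypercubes. Take levels $l=0,\dots,M$, where $M=\lfloor d^{-1}\log_2(K/s)\rfloor$. Given $\beta>0$, put

$$\gamma_l=\frac{\beta\,2^{(d/2-1)l}}{\sqrt{(2s+1)K}} .$$

Each hypercube stores the sum of $q_j-\hat y_j$ over the earlier requests that fell in it. Here $\hat y_j$ is the current imputed label and $q_j=\min(1,e^{-a_j})$. The score $a_k$ is the sum over levels of $\gamma_l$ times the counter of the hypercube containing $x(k)$. Each request and each label correction updates $M+1$ counters.

**Theorem 5.** *Let $\mathcal F_\beta$ be the functions $f:[0,1]^d\to[0,\beta]$ that are $\beta$-Lipschitz in the maximum norm. Given $K$ and $\beta$, the policy above uses $O(d\log K)$ operations per request. For $d\ge3$, on every trace,*

$$\mathbb E[\text{misses}]\le\mathrm{OPT}+\min_{f\in\mathcal F_\beta}\sum_kD\big(y_k^*,e^{-f(x(k))}\big)+7\beta K^{1-1/d}s^{1/d}.$$

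*For $d\le2$, the last term is replaced by $3\beta\sqrt{sK}\,(1+\log_2(K/s))$.*

The proof is in Appendix E. The bound does not depend on the catalog size, and it assumes no relation between contexts and future requests.

## VIII. Conclusion

We showed that a randomized cache can match any schedule up to the Poisson deviance of forecasts of that schedule's evictions. The guarantee holds for all capacities and miss costs, and no smaller per-request loss works for all capacities. For unit costs and Belady's benchmark, it can be combined with online learning at logarithmic cost per request.

Several questions remain open. We do not claim that the learning terms in Theorems 4 and 5 are optimal, or that (1) is optimal for each fixed small cache. We have not treated unequal content sizes or networks of caches, and we report no experiments.

## Appendix A: Proof of Lemma 1

After step $t$, form an acyclic network with nodes $v_1,\dots,v_{t+1}$ and $u_1,\dots,u_t$. Send $s$ units from $v_1$ to the sink $v_{t+1}$. The arcs are:

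- $v_j\to v_{j+1}$, with capacity $s$ and gain zero;
- $v_k\to u_k$, with capacity one and gain zero;
- a unit *exit arc* $u_k\to v_e$ for each allowed exit step $e>k$;
- a unit *hold arc* from $u_k$ to $v_{n(k)}$ if lease $k$ has closed, and to the sink otherwise.

The gain of an exit or hold arc is the price of exiting at step $k$ minus the price of the option that the arc represents. No flow through $u_k$ means exit at step $k$.

The flow leaving $\{v_1,\dots,v_j,u_1,\dots,u_j\}$ equals the occupancy at step $j$ plus the flow on $v_j\to v_{j+1}$. Hence integral flows correspond to feasible plans, and maximum gain corresponds to minimum price.

Each operation of step $t$ adds one arc $\alpha$ into the sink, or raises the gain of one such arc.

- Close raises the gain of a hold arc into $v_t$ by $\kappa_pZ_p$. The gains of the exit arcs do not change.
- Revise adds an exit arc into $v_t$.
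- Open first creates the new sink $v_{t+1}$, the arc $v_t\to v_{t+1}$ and the arc $v_t\to u_t$, and redirects the hold arcs of open leases to $v_{t+1}$. This preserves flows and their gains. It then adds the hold arc $u_t\to v_{t+1}$.

Let $f$ be the optimal flow before the change to $\alpha$, and let $f'$ be an integral optimum after it. Decompose $f'-f$ into simple unit cycles of the residual network of $f$, each agreeing in sign with $f'-f$.

A cycle that does not increase the flow on $\alpha$ has nonpositive gain, because $f$ was optimal. At most one cycle increases the flow on $\alpha$, which has capacity one. Therefore either $f$ is still optimal, or adding one simple cycle through $\alpha$ makes it optimal. A best such cycle is found by one shortest-path computation.

This cycle visits the sink once, and every arc at the sink points into it. So the c# increases the flow on $\alpha$, decreases it on one other sink arc, and increases it on no other sink arc. The hold arcs of all open leases are sink arcs. Only the lease being opened can therefore become held. ∎

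## Appendix B: Proofs of Propositions 1 and 2

*Proposition 1.* Condition on all $Z_k$ with $k\ne p$, and consider the moment just before $p$ closes. Let $H$ be the least price of a plan that holds $p$. Let $G$ be the least price of a plan in which $p$ exits, computed without the perturbation of $p$. Both are finite, and neither depends on $Z_p$.

The operation changes $F$ from $\min(H,G-\kappa_pZ_p)$ to $\min(H,G)$. With $\theta=(G-H)^+/\kappa_p$, this gives

$$\Delta_p=\kappa_p(Z_p-\theta)^+.$$

The request misses only if $p$ exits in the current cheapest plan, which requires $Z_p\ge\theta$. Finally,

$$\Pr[Z_p\ge\theta]=e^{-\theta}=\mathbb E(Z_p-\theta)^+. \qquad∎$$

*Proposition 2.* Put $b_t=\kappa_k(w_k(t)-Z_k)$, which is nonincreasing in $t$.

After Open, deleting lease $k$ from a feasible plan leaves a plan that was feasible before. So Open lowers $F$ by at most $-\min(0,b_k)$.

Now consider the revision at step $t$. If the new cheapest plan does not use the new exit, $F$ is unchanged. Otherwise, replace that exit by the cheaper of holding and exiting at $t-1$. This preserves feasibility, since only steps up to $t-1$ are constrained. Hence $F$ falls by at most

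$$\min(0,b_{t-1})-b_t\le\min(0,b_{t-1})-\min(0,b_t).$$

The right side is nonnegative, so it bounds the decrease in both cases. These bounds telescope to $\kappa_k(Z_k-\ln(1/\bar q_k))^+$. ∎

## Appendix C: Proof of Theorem 2

*Optimality of the labels.* Order the leases that close by closing time. Take a largest feasible set $O$ of such leases that agrees with the greedy rule for as long as possible. At a first disagreement, the greedy rule keeps a lease $p\notin O$.

Every step overloaded by $O\cup\{p\}$ is covered by a lease of $O$ that closes after $p$. Among the leases of $O$ that close after $p$, the one that opens first covers all these steps. Exchanging it for $p$ extends the agreement, a contradiction.

*The invariant.* The constraints (4) bound the sizes of nested sets, so the admissible sets form a matroid. This matroid depends only on the trace. Priorities are almost surely distinct. We claim that $B$ is always the basis of maximum total priority.

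If a lease $p$ closes with $y_p^*=1$, then $\{p\}$ is not admissible. So $p\notin B$, and deleting $p$ changes nothing.

If $y_p^*=0$, the update of $r$ contracts $p$ in the matroid. When $p\in B$, the new optimal basis is $B\setminus\{p\}$. When $p\notin B$, it is obtained by removing from $B$ the lowest-priority member of the circuit that $p$ forms with $B$. That circuit consists of $p$ and the leases $k\in B$ with $k\le j$, where $j$ is the first violated step. This is operation 2.

Opening a lease adds an element that belongs to every basis and then truncates the matroid to rank at most $s$. Operation 3 gives the new optimal basis. The claim follows.

*Thresholds.* Consider a lease $p$ with $y^*_p=0$, just before it closes. Let $\tau_p$ be the largest priority of a basis avoiding $p$, minus the largest priority of a basis containing $p$ with $\pi_p$ left out of the sum. Put $\tau_p=-\infty$ if every basis contains $p$.

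The variable $\tau_p$ is independent of $Z_p$. Almost surely, the request misses exactly when $\pi_p<\tau_p$. In that case the lease evicted in operation 2 has priority $\tau_p$. Since $\Pr[Z>z]\le\mathbb E(Z-z)^+$ for every real $z$,

$$\Pr[\text{request } n(p)\text{ misses}]\le\mathbb E(\tau_p-\pi_p)^+. \tag{5}$$

*Accounting.* Every lease enters $B$ once. It then closes as a hit, is evicted in operation 2, or belongs to the set $J$ of leases that are evicted in operation 3 or remain at the end. Summing priorities over these cases gives

$$\sum_k\pi_k=\sum_{y_p^*=0}\max(\pi_p,\tau_p)+\sum_{k\in J}\pi_k .$$

Consequently,

$$\sum_{y^*_p=0}(\tau_p-\pi_p)^+=\sum_{y_k^*=1}\pi_k-\sum_{k\in J}\pi_k\le\sum_{y_k^*=1}\pi_k+\sum_k(-\pi_k)^+ .$$

The right side has expectation $\sum_ky_k^*(a_k-1)+\sum_k\psi(a_k)$. Apply (5), and add one for each lease with $y^*_k=1$. This gives the stated bound.

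*Complexity.* Store $r_j$ and the slack in (4) in segment trees supporting range addition, range minimum and search for the first negative entry. Store the priorities of $B$, indexed by opening step, in a range-minimum tree. Each request uses a constant number of tree operations. ∎

## Appendix D: Proof of Theorem 3

*(a)* First take one context with rate $m$. Request contents independently and uniformly from a catalog of size

$$n=\big\lfloor s/(1-\Phi(m)+\varepsilon/2)\big\rfloor.$$

An online policy hits with probability at most $s/n$. For large $s$, its miss ratio is therefore at least $\Phi(m)-\varepsilon$.

Put $\tau=\lceil n\ln(1/m)\rceil$. Call a lease *short* if it closes within $\tau$ requests. The expected number of leases that are not short is at most $mK+\tau$. Let $N_t$ count the short leases covering step $t$. Then

$$\mathbb EN_t\le\sum_{j=0}^{\tau-1}\Big[(1-\tfrac1n)^j-(1-\tfrac1n)^\tau\Big]=n(1-\Phi(m))+o(n).$$

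The variable $N_t$ depends on at most $2\tau$ requests, and changing one of them changes it by at most two. The Efron–Stein inequality gives $\mathrm{Var}\,N_t\le4\tau$. By Chebyshev's inequality, $\Pr[N_t>s]\to0$ uniformly in $t$ as $s\to\infty$.

Keep lease $k$ if it is short and $N_k\le s$. This is feasible: among the kept leases covering a given step, all cover the opening step of the one that opens last. Thus $\mathbb E\,\mathrm{OPT}\le(m+\varepsilon)K$ for large $s$ and then large $K$.

For several contexts, concatenate independent blocks of lengths $p_xK$ on disjoint catalogs. Belady's labels are then computed separately within each block.

*(b)* Repeating one content shows that $A_0\ge0$. Requesting distinct contents shows that $A_1\ge1$. If $A_0\ge1$, take $q=1$.

Otherwise the assumed bound is increasing in $\mathrm{OPT}$, and (a) gives

$$A_0(1-m)+A_1m\ge\Phi(m)\qquad\text{for all }m\in(0,1).$$

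Letting $m\to0$ rules out $A_0=0$. Taking $m=q=A_0$ gives $A_1\ge q+\ln(1/q)$. ∎

## Appendix E: Proofs of Theorems 4 and 5

*Theorem 4.* Write $\lambda(q,y)=q+y\ln(1/q)$, with $\lambda(0,0)=0$. Fix a context and index its requests by $i$. Let $p_i$ be the mean of its first $i$ true labels.

The value $p_i$ minimizes the total loss of these $i$ labels. Induction on $i$ therefore gives

$$\sum_i\lambda(p_i,y_i^*)\le\min_q\sum_i\lambda(q,y_i^*)=K_x\Phi(m_x).$$

Imputation only raises labels, and at most $s$ of them. Hence $0\le q_i-p_i\le\min(1,s/i)$, and

$$\lambda(q_i,y_i^*)\le\lambda(p_i,y_i^*)+\min(1,s/i).$$

The last terms sum to at most $s(1+\ln(K/s))$. Sum over contexts and apply Theorem 2. ∎

*Theorem 5.* Let $z_k$ have one coordinate per hypercube. It equals $\sqrt{\gamma_l}$ at the level-$l$ hypercube containing $x(k)$, and zero elsewhere. Then $\|z_k\|^2=\Gamma:=\sum_l\gamma_l$. Put

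$$g_k=y_k^*-q_k,\qquad W_k=-\sum_{j<k}g_jz_j.$$

The score $a_k$ equals $\langle W_k,z_k\rangle$ with imputed labels in place of true ones. So $|a_k-\langle W_k,z_k\rangle|\le s\Gamma$.

For any vector $u$, expanding $\|W_{k+1}-u\|^2$ and summing gives

$$\sum_kg_k\langle W_k-u,z_k\rangle\le\tfrac12\|u\|^2+\tfrac12\Gamma K.$$

The number $g_k\in[-1,1]$ is the derivative of $\ell(\cdot,y_k^*)$ at $a_k$. Convexity therefore yields

$$\sum_k\ell(a_k,y_k^*)\le\sum_k\ell(\langle u,z_k\rangle,y_k^*)+\tfrac12\|u\|^2+(s+\tfrac12)\Gamma K. \tag{6}$$

Fix $f\in\mathcal F_\beta$. For a hypercube $P$ of level $l$, let $\sqrt{\gamma_l}\,u_P$ be the value of $f$ at its center minus the value at its parent's center. For the root, use the value at its center. Then

$$|u_P|\le\frac{\beta2^{-l}}{\sqrt{\gamma_l}},\qquad |\langle u,z_k\rangle-f(x(k))|\le\beta2^{-M-1}\le\beta(s/K)^{1/d}.$$

Level $l$ has $2^{dl}$ hypercubes, and $\ell$ is 1-Lipschitz in its first argument. By (6), the loss of the scores exceeds that of $f$ by at most

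$$\beta\sqrt{(2s+1)K}\sum_{l=0}^M2^{(d/2-1)l}+\beta K(s/K)^{1/d}.$$

For $d\ge3$, the sum is at most $(K/s)^{1/2-1/d}/(1-2^{-1/2})$. For $d\le2$, it is at most $M+1$. Use $2s+1\le3s$ and apply Theorem 2. ∎
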